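# A Symmetry Proof of the MVU Theorem for Target Localization with Censored, Noise Free Binary Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target is to be located from the positions of the randomly deployed sensors that lie within a known distance of it. Shoari and Seyedi showed that, among estimators that shift with the data, the center of mass of the possible target region is the minimum variance unbiased (MVU) estimator. A short proof is given here: one integral is shown to equal its own negative, and unbiasedness, optimality and uniqueness all follow. The proof uses no sufficient statistic, no conditioning on relative sensor positions and no minimization. An explicit example shows that the restriction to estimators that shift with the data is necessary. The companion nonexistence result for an unknown radius is also proved, and its exceptional cases are identified.

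| Symbol | Meaning |
|---|---|
| $\mathbb G$, $\mathcal A(\cdot)$ | Deployment region in $\mathbb R^l$; volume |
| $\mathbf z_{\mathrm T}$, $R$ | Target location; detection radius |
| $N$, $n$ | Numbers of deployed and of detecting sensors |
| $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_n)$ | Reported locations |
| $\mathbf Z+\mathbf u$ | $(\mathbf z_1+\mathbf u,\dots,\mathbf z_n+\mathbf u)$ |
| $\mathcal B_R(\mathbf z)$ | Open ball with radius $R$ and center $\mathbf z$ |
| $\mathcal T(\mathbf Z)$, $c(\mathbf Z)$ | Possible target region; its center of mass |
| $\mathbf 1_X$ | Indicator of $X$ |

## I. Introduction

A noise free binary sensor reveals only whether a transmitter is within a fixed distance of it. In a censored network, the sensors that detect nothing stay silent. The fusion center then knows that the target lies in the intersection of the balls around the reporting sensors, and it must select one point as its estimate.

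Shoari and Seyedi proved that the center of mass of this intersection is the MVU estimator [1, Theorem 4]. The competing estimators are required to be *equivariant*, that is, to shift with the data. This hypothesis enters [1] in the course of the proof, and the abstract of the published version states it as invariance under Euclidean motion [2]. In one dimension, which is studied further in [3], some such restriction is known to be needed: the center of a uniform distribution of known width has no unrestricted MVU estimator [4], [5].

The proof in [1] constructs a minimal sufficient statistic and applies the Rao–Blackwell theorem. It then splits the error according to which sensors shape the intersection, and transforms the resulting multiple integrals. The shortest earlier route that we know recognizes the center of mass as Pitman's estimator [6], [7] and conditions on the differences between the observations [8, Sec. 3.1].

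In this paper we replace these computations by a symmetry: the true target and any other point of the possible target region can exchange roles. Symmetries of this kind are familiar. They underlie the evenness of Matheron's covariogram [9], the mass transport principle [10], the reversibility of group moves in Monte Carlo sampling [11] and, closest to our use, Eaton's symmetric chain from a parameter to a posterior draw [12]. The orthogonality of Pitman's error to invariant statistics is also classical. Our contribution is to obtain this orthogonality directly from the exchange, so that no result from these works is needed.

Section II sets up the model. Section III proves the theorem and then treats an unknown radius, and Section IV concludes.

## II. Problem Formulation

We use the model of [1]. The $N$ sensors are independent and uniform in a region $\mathbb G\subset\mathbb R^l$ of finite volume, and those in $\mathcal B_R(\mathbf z_{\mathrm T})$ report their locations. Taking the balls to be open changes nothing, since spheres have volume zero. A target location is *admissible* if $\mathcal B_{2R}(\mathbf z_{\mathrm T})\subset\mathbb G$. All expectations are conditioned on $n\ge1$.

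Let $V$ be the volume of a ball of radius $R$, and let $q=V/\mathcal A(\mathbb G)$. For every admissible target there are $n$ reports with probability
$$
p_n=\binom Nn\frac{q^n(1-q)^{N-n}}{1-(1-q)^N}>0,\qquad 1\le n\le N.
$$
Given $n$, the reports are independent and uniform in $\mathcal B_R(\mathbf z_{\mathrm T})$. The *possible target region* is
$$
\mathcal T(\mathbf Z)=\bigcap_{i=1}^n\mathcal B_R(\mathbf z_i),
$$
and all the $\mathbf z_i$ lie in $\mathcal B_R(\mathbf z_{\mathrm T})$ exactly when $\mathbf z_{\mathrm T}\in\mathcal T(\mathbf Z)$. Let $\mu$ be the measure equal to $p_nV^{-n}\,d\mathbf z_1\cdots d\mathbf z_n$ on lists of length $n$. The model then reads
$$
E[F(\mathbf Z)]=\int F(\mathbf Z)\,\mathbf 1_{\mathbf z_{\mathrm T}\in\mathcal T(\mathbf Z)}\,d\mu(\mathbf Z).\tag{1}
$$
The shift $\mathbf Z\mapsto\mathbf Z+\mathbf u$ preserves $\mu$, and $\mathcal T(\mathbf Z+\mathbf u)=\mathcal T(\mathbf Z)+\mathbf u$.

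Only lists with $\mathcal T(\mathbf Z)\ne\varnothing$ can occur. For these, $\mathcal T(\mathbf Z)$ is open and bounded, so it has a center of mass
$$
c(\mathbf Z)=\frac1{\mathcal A(\mathcal T(\mathbf Z))}\int\mathbf u\,\mathbf 1_{\mathbf u\in\mathcal T(\mathbf Z)}\,d\mathbf u.\tag{2}
$$

An estimator is a measurable function $g(\mathbf Z)$ with values in $\mathbb R^l$. It is *equivariant* if $g(\mathbf Z+\mathbf u)=g(\mathbf Z)+\mathbf u$ for all $\mathbf Z$ and $\mathbf u$. A statistic $h$ is *invariant* if $h(\mathbf Z+\mathbf u)=h(\mathbf Z)$. Thus $c$ is equivariant, and the difference of two equivariant estimators is invariant. As in [1], the variance of an unbiased estimator means $E|g-\mathbf z_{\mathrm T}|^2$.

## III. On the Existence of an MVU Estimator

### A. Known Detection Radius

**Theorem 1.** *At every admissible target location, $c$ is unbiased, and every equivariant estimator $g$, biased or not, satisfies*
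$$
E|g-\mathbf z_{\mathrm T}|^2=E|c-\mathbf z_{\mathrm T}|^2+E|g-c|^2.\tag{3}
$$
*Hence $c$ is the MVU estimator among equivariant estimators, and it is unique up to events of probability zero.*

*Proof.* Place the origin at the target. For any real invariant statistic $h$ with $E|h|<\infty$, (1) and (2) give
$$
E[h\,c]=\iint\mathbf u\;\frac{h(\mathbf Z)}{\mathcal A(\mathcal T(\mathbf Z))}\;\mathbf 1_{\{\mathbf 0,\mathbf u\}\subset\mathcal T(\mathbf Z)}\;d\mu(\mathbf Z)\,d\mathbf u.
$$
The integral converges absolutely, because the indicator forces $|\mathbf u|<2R$. Replace $\mathbf Z$ by $\mathbf Z+\mathbf u$. The fraction is unchanged, and the pair $\{\mathbf 0,\mathbf u\}$ becomes $\{-\mathbf u,\mathbf 0\}$. Now replace $\mathbf u$ by $-\mathbf u$. The original integral reappears with the opposite sign, so
$$
E[h\,c]=\mathbf 0.\tag{4}
$$

Taking $h=1$ shows that $c$ is unbiased. If $E|g|^2<\infty$, take for $h$ each coordinate of $g-c$. This gives $E[(g-c)\cdot c]=0$, and expanding $|c+(g-c)|^2$ gives (3). If $E|g|^2=\infty$, both sides of (3) are infinite, since $|c|\le2R$. ∎

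**Remark 1.** Theorem 1 contains the result of [1], [2]. Its competitors may use all the reports, not only a minimal sufficient statistic, and they need not respect rotations. Since $c$ commutes with every Euclidean motion, it is also optimal in the smaller class of [2]. The proof needs only $\mathcal B_R(\mathbf z_{\mathrm T})\subset\mathbb G$. Moreover, (4) makes every coordinate of $g-c$ orthogonal to every coordinate of the error of $c$, so $c$ minimizes the mean square error in each direction separately.

**Remark 2.** Theorem 1 also follows from Pitman's classical argument, applied for each $n$. That argument has four steps:

1. Write every equivariant estimator as $\mathbf z_1$ plus a function of the differences $\mathbf z_i-\mathbf z_1$.
2. Compute the conditional law of $\mathbf z_1$ given these differences.
3. Minimize the conditional error.
4. Return to the original coordinates to identify the minimizer.

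The proof above has none of these steps. It checks the given estimator directly, using only Fubini's theorem and the invariance of volume under shifts and under $\mathbf u\mapsto-\mathbf u$.

The statement of [1, Theorem 4] does not mention equivariance. The next result shows that it is false without that hypothesis, in every dimension. The construction is the standard weighting by inverse variances.

**Theorem 2.** *Let $N\ge2$ and let $\mathbf z_0$ be admissible. Some estimator is unbiased at every admissible location and has strictly smaller variance than $c$ at $\mathbf z_{\mathrm T}=\mathbf z_0$.*

*Proof.* Taking $h=\mathbf 1_{n=k}$ in (4) shows that $E[c\mid n]=\mathbf z_{\mathrm T}$. Put $v_n=E[\,|c-\mathbf z_{\mathrm T}|^2\mid n]$. By central symmetry, $c=\mathbf z_1$ when $n=1$ and $c=(\mathbf z_1+\mathbf z_2)/2$ when $n=2$. Hence $v_1=2v_2>0$. Define
$$
g=\mathbf z_0+a_n(c-\mathbf z_0),\qquad a_1=\frac{p_1+p_2}{p_1+2p_2},\quad a_2=2a_1,\quad a_n=1\ \ (n\ge3).
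$$
Since $\sum_np_na_n=1$, the estimator $g$ is unbiased at every admissible location. At $\mathbf z_0$, the variance of $c$ exceeds that of $g$ by
$$
\sum_np_nv_n(1-a_n^2)=\frac{p_1p_2v_2}{p_1+2p_2}>0.\qquad∎
$$

### B. Unknown Detection Radius

An estimator must now be defined for all lists and be unbiased for every admissible pair of target and radius. Following [1], we compare the optimal estimators for two radii. Their difference is illustrated there by a figure. We prove that they differ with positive probability.

**Theorem 3.** *When the radius is unknown, an MVU estimator among equivariant estimators exists if and only if $l=1$ or $N\le2$.*

*Proof.* If $l=1$ or $N\le2$, then $c$ is the midpoint of the two reports farthest apart, or the single report if $n=1$. It does not depend on the radius, so Theorem 1 makes it optimal for every radius. (For $l=1$, see also [3].)

Now let $l\ge2$ and $N\ge3$. Place the target at the origin, and take any two radii $r<R$ for which it is admissible. Let $c_\rho$ be the estimator (2) computed with radius $\rho$, with the sample mean used instead when the balls have empty intersection. Whatever the true radius, $c_\rho$ is equivariant and bounded on the possible observations. It is also unbiased, because $c_\rho(-\mathbf Z)=-c_\rho(\mathbf Z)$.

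By (3), an MVU estimator would therefore equal $c_r$ almost surely under radius $r$, and $c_R$ almost surely under radius $R$. Since $p_3>0$ for both radii, $c_r=c_R$ almost everywhere on $\mathcal B_r(\mathbf 0)^3$. Both functions are continuous on this open set, by dominated convergence, so they would agree at each of its points.

Rescale so that $r=5$, and take $\mathbf Z=(3\mathbf e_1,-3\mathbf e_1,\mathbf e_2)$, where $\mathbf e_1,\mathbf e_2$ are coordinate vectors. The lens $L_\rho=\mathcal B_\rho(3\mathbf e_1)\cap\mathcal B_\rho(-3\mathbf e_1)$ is symmetric about the origin, and its points satisfy $|\mathbf x|^2<\rho^2-9$. Thus $L_5\subset\mathcal B_4(\mathbf 0)\subset\mathcal B_5(\mathbf e_2)$, and $c_r(\mathbf Z)=\mathbf 0$.

For radius $R$, a point of $L_R$ with $x_2\ge0$ satisfies $|\mathbf x-\mathbf e_2|^2\le|\mathbf x|^2+1<R^2$. Intersecting with the third ball therefore removes only points with $x_2<0$. Since $R>5$, we can choose $t$ with $R-1<t<\sqrt{R^2-9}$, and a whole neighborhood of $-t\mathbf e_2\in L_R$ is removed. Hence the second coordinate of $c_R(\mathbf Z)$ is positive, which contradicts $c_R(\mathbf Z)=c_r(\mathbf Z)$. ∎

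**Remark 3.** Like the argument in [1], Theorem 3 concerns equivariant estimators. If the boundary of $\mathbb G$ is ignored, so that (1) is the model for every $\mathbf z_{\mathrm T}\in\mathbb R^l$, nonexistence extends to the class of all unbiased estimators.

Indeed, suppose $g$ is MVU in that class. Then so is $g(\mathbf Z+\mathbf u)-\mathbf u$, because this operation permutes the unbiased estimators and shifts their variance functions. Two MVU estimators agree almost surely, since otherwise their average would be better. Thus, for each $\mathbf u$, the statistic $g-c_R$ is almost surely unchanged by the shift, which is all that the proof of (3) uses. It follows that $g=c_R$ almost surely under each radius $R$. The proof of Theorem 3 rules this out when $l\ge2$ and $N\ge3$.

## IV. Conclusion

Exchanging the target with a second point of the possible target region shows that the error of the center of mass is orthogonal to every integrable invariant statistic. This identity gives the theorem of Shoari and Seyedi in every dimension, together with uniqueness and the exact excess error of each competitor. The equivariance hypothesis cannot be removed. When the radius is unknown, an equivariant MVU estimator exists only on the line or with at most two deployed sensors.
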